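# Self-Consistency Without Ellipticity: Principal Subspaces of Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random vector $Y$ is self-consistent for $X$ if $\mathscr E[X|Y]=Y$. Principal component approximations have this property for elliptical distributions, but not in general. We prove that if $X$ has a log-concave density with covariance matrix $\Psi$, in any dimension, then every matrix between $0$ and $\Psi/5$ is the covariance matrix of a self-consistent $Y$. Each principal subspace therefore supports an exactly self-consistent approximation that explains one fifth as much variance as the projection on that subspace. With an arbitrarily small further loss, the approximation consists of the cell means of a finite partition into convex polyhedra. With other constants we obtain nested approximations, and an extension to convex measures with tail index greater than 2. The constant $1/5$ cannot be raised above $2/3$, and exponential tails alone give no dimension-free constant. The proof combines a steered stochastic localization with Letwin's variance inequality for quadratic forms.

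*Key words and phrases:* Conditional expectation; elliptical distribution; log-concave density; partial covariance; principal components; principal points; self-consistency; stochastic localization.

## 1. INTRODUCTION

A summary of a multivariate distribution should be simple, it should retain much of the variance, and each of its values should be the mean of the observations it represents. The last requirement is self-consistency. Hastie and Stuetzle (1989) used it to define principal curves, and Tarpey and Flury (1996) made it the common basis of principal components, points, variables and modes of variation.

For principal components this basis rests on symmetry. Projections on principal subspaces are self-consistent for elliptical distributions and for certain other symmetric families (Tarpey, 1995). Tarpey and Flury observed that the property already fails for the first principal axis of the uniform distribution on a half-disc. Replacing a projection $PX$ by $\mathscr E[X|PX]$ restores self-consistency, but the result leaves the subspace and may span the whole sample space. Using $q+1$ principal points (Flury, 1990) keeps the dimension at most $q$. For a standard normal vector, however, these points explain a variance of at most $2\log(q+1)$, against $q$ for a projection.

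Can one have low dimension, exact self-consistency and the explanatory power of principal components together, with no symmetry? We show that for log-concave densities one can, up to a factor 5. The result is a converse to Lemma 2.3(i) of Tarpey and Flury, which says that self-consistency implies $\operatorname{Cov}[Y]\le\operatorname{Cov}[X]$. For log-concave $X$, *every* positive semidefinite matrix below $\operatorname{Cov}[X]/5$ occurs as $\operatorname{Cov}[Y]$. Singular matrices are the essential case, since they confine $Y$ to a prescribed subspace.

We know of no earlier dimension-free result of this kind. For normal distributions the attainable covariance matrices are known, and Tamura (2018) used them to solve quadratic problems of information design. Hall and Li (1993) showed that most projections of fixed low dimension are approximately self-consistent, under conditions, as the ambient dimension grows. Our statement is exact and concerns every subspace. Boedihardjo, Strohmer and Vershynin (2024) bounded the covariance lost by conditioning on a partition, with no constraint on the span of the cell means. Gromov's (2003) topological method produces convex partitions whose centers satisfy prescribed equations, but does not itself bound the variance of the centers. Comparisons of log-concave with normal vectors (Eldan and Lehec, 2014; see also arXiv:2612.43060) are related. A rescaled normal vector cannot serve as our $Y$, however, because $Y$ is bounded whenever $X$ is.

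Our construction is a form of Eldan's (2013) stochastic localization. Klartag (2018) steered this process to keep the centers of normal components on a complex variety, and Eldan, Mikulincer and Zhai (2020) steered it with the inverse covariance matrix. We steer it with regression residuals and follow the partial covariance matrix, whose rate of decay we bound using an inequality of Letwin (2026).

Section 2 states the main theorem, and Section 3 applies it to regression. Section 4 treats principal components, polyhedral partitions and nested approximations. Section 5 covers random curves and heavy tails. Section 6 shows what cannot be improved, and Section 7 discusses a geometric consequence and open questions. Longer proofs are collected in the Appendix.

## 2. COVARIANCE MATRICES OF SELF-CONSISTENT RANDOM VECTORS

Unless stated otherwise, $X$ is $p$-variate with mean $0$ and positive definite covariance matrix $\Psi$. We write $A\le B$ if $B-A$ is positive semidefinite, and $[0,B]=\{A:0\le A\le B\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. A density is *log-concave* if it equals $e^{-\phi}$ for a convex $\phi:\mathbb R^p\to(-\infty,\infty]$. Examples are normal densities, products of exponential densities, uniform densities on convex bodies, and their truncations to convex sets.

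DEFINITION 2.1. For jointly distributed $X$ and $Y$, call $Y$ *self-consistent* for $X$ if $\mathscr E[X|Y]=Y$ almost surely. Let $\mathscr C(X)$ be the set of covariance matrices of all such $Y$, over all joint distributions with the given marginal for $X$.

We use three facts from Tarpey and Flury (1996, Section 2). Every conditional expectation of $X$ is self-consistent. A self-consistent $Y$ has mean $0$ and $\operatorname{Cov}[Y]\le\Psi$. Its mean squared error is $\operatorname{tr}\Psi-\mathscr E\|Y\|^2$, so we call $\mathscr E\|Y\|^2$ its *explained variance*.

Let the columns of $U$ be a basis of a subspace $\mathscr A$, and put
$$
\Psi_{\mathscr A}=U(U'\Psi^{-1}U)^{-1}U',\qquad \Pi=\Psi_{\mathscr A}\Psi^{-1}.
$$
These matrices do not depend on the basis, and both are $0$ if $\mathscr A=\{0\}$. The matrix $\Pi$ is a projection on $\mathscr A$, in general oblique, and $\operatorname{Cov}[\Pi X]=\Psi_{\mathscr A}\le\Psi$. It is the orthogonal projection when $\mathscr A$ is spanned by eigenvectors of $\Psi$.

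If $Y$ is self-consistent with values in $\mathscr A$, then $Y=\Pi Y=\mathscr E[\Pi X|Y]$. Hence
$$
\operatorname{Cov}[Y]\le\Psi_{\mathscr A},\qquad \operatorname{tr}(\Psi^{-1}\operatorname{Cov}[Y])\le\dim\mathscr A, \tag{2.1}
$$
with equality only if $Y=\Pi X$ almost surely.

LEMMA 2.1. *The set $\mathscr C(X)$ is a compact convex subset of $[0,\Psi]$. It equals $[0,\Psi]$ if and only if $X$ is elliptical.*

PROOF. Self-consistency means that $\mathscr E[(X-Y)h(Y)]=0$ for all bounded continuous $h$. This condition is linear in the joint distribution, which gives convexity. For a sequence of self-consistent $Y_n$, the pairs $(X,Y_n)$ are tight, and the variables $\|Y_n\|^2\le\mathscr E[\|X\|^2|Y_n]$ are uniformly integrable. Both the condition and the covariances therefore pass to a subsequential limit.

For the last assertion take $\Psi=I$. If $uu'\in\mathscr C(X)$ for a unit vector $u$, then the equality case of (2.1) gives $\mathscr E[v'X|u'X]=0$ for all $v\perp u$. Validity of this for all $u$ characterizes spherical distributions (Eaton, 1986). Conversely, all orthogonal projections of a spherical vector are self-consistent, and the orthogonal projection matrices have convex hull $[0,I]$. □

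The following is our main result.

THEOREM 2.1. *If $X$ has a log-concave density, then*
$$
[0,\Psi/5]\subset\mathscr C(X)\subset[0,\Psi].
$$
*If $0\le\Sigma\le c\Psi$ for some $c<1/5$, then $\Sigma$ is the covariance matrix of a self-consistent function of $X$ that takes finitely many values.*

The proof is in the Appendix. It rests on the reduction below, for which we need the theorem of Dvoretzky, Wald and Wolfowitz (1951) in the following form. If $X$ has a density and $L$ is a jointly distributed label with finitely many values, then there is a partition $\{D_j\}$ of $\mathbb R^p$ with
$$
\mathscr P(X\in D_j)=\mathscr P(L=j),\qquad \mathscr E[X\,I\{X\in D_j\}]=\mathscr E[X\,I\{L=j\}]. \tag{2.2}
$$

LEMMA 2.2. *Let $c_0>0$. Suppose that for every subspace $\mathscr A$ and every $c<c_0$ there is a self-consistent $Y$ with values in $\mathscr A$ and $\operatorname{Cov}[Y]\ge c\Psi_{\mathscr A}$. Then $[0,c_0\Psi]\subset\mathscr C(X)$. If $X$ has a density, then each $\Sigma\in[0,c\Psi]$ with $c<c_0$ is attained by a finite-valued function of $X$.*

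PROOF. The statement is invariant under nonsingular linear maps, so let $\Psi=I$. For a symmetric $B$, let $B_+$ be its positive part and let $\mathscr A$ be the range of $B_+$. The hypothesis supplies $Y$ with $\operatorname{tr}(B\operatorname{Cov}[Y])\ge c\operatorname{tr}B_+$. Therefore
$$
\max_{\Sigma\in\mathscr C(X)}\operatorname{tr}(B\Sigma)\ge c_0\operatorname{tr}B_+=\max_{\Sigma\in[0,c_0I]}\operatorname{tr}(B\Sigma).
$$
Lemma 2.1 and the separation theorem give the inclusion.

Now let $\mathscr A$ be the range of a nonzero $\Sigma\in[0,cI]$, with orthogonal projection $P$. Let $\mathscr D$ be the convex set of covariance matrices of finite-valued self-consistent vectors in $\mathscr A$. Every matrix in $[0,c_0P]$ is attained by some $Y$, necessarily with values in $\mathscr A$. Conditioning on successively finer finite partitions of the range of $Y$ shows that this matrix is in the closure of $\mathscr D$. Within the symmetric matrices with range in $\mathscr A$, the matrix $\Sigma$ is interior to $[0,c_0P]$. A convex set in finite dimensions contains the interior of its closure, so $\Sigma\in\mathscr D$. Finally apply (2.2). □

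The vector required by Lemma 2.2 can be pictured as the outcome of a sequential experiment. At each instant, regress the coordinates of $X$ in $\mathscr A$ linearly on those in $\mathscr A^\perp$, under the current conditional distribution. Observe the standardized residual in white noise, and update the conditional distribution. Since the residual is uncorrelated with the coordinates in $\mathscr A^\perp$, the conditional mean never leaves $\mathscr A$. Its covariance grows at a rate equal to the current partial covariance matrix. We prove that this partial covariance is used up, on average, at most five times as fast.

EXAMPLE 2.1. *Two exponential variables.* Let $\xi_1,\xi_2$ be independent standard exponential variables and $X=(\xi_1-1,\xi_2-1)'$, so that $\Psi=I$. Let $\mathscr A$ be spanned by $(1,-1)'$. Put $D=\xi_1-\xi_2$ and $R=\xi_1+\xi_2$. Then $D/R$ is uniform on $[-1,1]$ and independent of $R$.

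A self-consistent $Y$ in $\mathscr A$ satisfies $\mathscr E[R|Y]=2$. By the Cauchy–Schwarz inequality,
$$
\|Y\|^2=\tfrac12\mathscr E[D|Y]^2\le\mathscr E[D^2/R\,|\,Y].
$$
Thus $\mathscr E\|Y\|^2\le2/3$, and equality holds for the self-consistent vector $Y=(D/R)(1,-1)'$. The best universal constant in Theorem 2.1 therefore lies between $1/5$ and $2/3$.

## 3. REGRESSION AND QUADRATIC CRITERIA

Partition $X$ into subvectors $X_1$ and $X_2$. The residual from the linear regression of $X_2$ on $X_1$ has covariance matrix $\Psi_{22\cdot1}=\Psi_{22}-\Psi_{21}\Psi_{11}^{-1}\Psi_{12}$. Linear functions of this residual are useless for predicting $X_1$, but nonlinear functions may be useful. For log-concave densities, all predictors can be made useless under squared error loss at a bounded price.

COROLLARY 3.1. *Suppose $X$ has a log-concave density and $0<c<1/5$. There is a finite-valued statistic $T=T(X)$ with*
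$$
\mathscr E[X_1|T]=0,\qquad \operatorname{Cov}\big[\mathscr E[X_2|T]\big]=c\,\Psi_{22\cdot1}.
$$
*Every $T$ with $\mathscr E[X_1|T]=0$ satisfies $\operatorname{Cov}[\mathscr E[X_2|T]]\le\Psi_{22\cdot1}$.*

PROOF. For $\mathscr A=\{x:x_1=0\}$ we have $\Psi_{\mathscr A}=\operatorname{diag}(0,\Psi_{22\cdot1})$. Apply Theorem 2.1 and (2.1). □

The constant does not depend on the number of variables in $X_1$. More generally, an indefinite matrix $B$ expresses a wish to reveal some directions and conceal others. Maximizing $\operatorname{tr}(B\Sigma)$ over the three sets in Theorem 2.1 gives, for log-concave $X$,
$$
\tfrac15\operatorname{tr}(\Psi^{1/2}B\Psi^{1/2})_+\ \le\ \max_{Y\text{ self-consistent}}\mathscr E[Y'BY]\ \le\ \operatorname{tr}(\Psi^{1/2}B\Psi^{1/2})_+ .
$$
The right side is the value for a normal distribution (Tamura, 2018).

## 4. PRINCIPAL COMPONENTS AND CONSTRAINED PRINCIPAL POINTS

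Let $\lambda_1\ge\cdots\ge\lambda_p$ be the eigenvalues of $\Psi$, with orthonormal eigenvectors $\beta_1,\ldots,\beta_p$. Let $\mathscr A_q$ be the span of the first $q$ eigenvectors. For log-concave $X$, Theorem 2.1 gives a self-consistent $Y$ in $\mathscr A_q$ with
$$
\operatorname{Cov}[Y]=\tfrac15\sum_{i\le q}\lambda_i\beta_i\beta_i'.
$$
It has the same principal axes and the same variance ratios as the usual principal component approximation.

If only the explained variance matters, the approximation can be given the form of a $k$-means rule with linear penalties.

THEOREM 4.1. *Suppose $X$ has a log-concave density, $\mathscr A$ is a subspace of dimension $q\ge1$, and $0<\varepsilon<1/5$. There are $k\le(1+12/\varepsilon)^q$ distinct points $y_j\in\mathscr A$ and vectors $b_j\in\mathscr A^\perp$ such that the convex polyhedra*
$$
D_j=\{x:\|x-y_j\|^2-b_j'x\le\|x-y_l\|^2-b_l'x\ \text{ for all }l\}
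$$
*have positive probability and satisfy*
$$
\mathscr E[X|X\in D_j]=y_j,\qquad \sum_j\mathscr P(X\in D_j)\|y_j\|^2\ge(\tfrac15-\varepsilon)\operatorname{tr}\Psi_{\mathscr A}.
$$

The proof is in the Appendix. For $\mathscr A=\mathscr A_q$ the trace is $\lambda_1+\cdots+\lambda_q$. The $y_j$ solve the principal point problem under the constraint that all cell means lie in $\mathscr A$, and the $b_j$ are Lagrange multipliers. In general the $D_j$ are therefore not Voronoi regions. Polyhedral solutions are familiar in information design (Kleiner, Moldovanu, Strack and Whitmeyer, 2024); the new assertion is the bound on the variance.

Principal component approximations are also nested, in that each refines the preceding one. This feature can be retained too.

THEOREM 4.2. *Suppose $X$ has a log-concave density and $c<1/60$. There are finite partitions $\mathscr D_1,\ldots,\mathscr D_p$ of $\mathbb R^p$, each refining or equal to the preceding one, such that for every $q$ the vector $Y_q=\mathscr E[X|\mathscr D_q]$ takes its values in $\mathscr A_q$ and*
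$$
\mathscr E\|Y_q\|^2\ge c(\lambda_1+\cdots+\lambda_q).
$$

The proof is in the Appendix. The sequence $Y_1,\ldots,Y_p,X$ is a martingale, so each term is self-consistent for all later terms. We do not assert that the cells of these partitions are convex.

## 5. PRINCIPAL MODES OF VARIATION AND HEAVY TAILS

Because the constant in Theorem 2.1 is free of $p$, the theorem applies to random curves. In particular, it applies to the span of any set of principal modes of variation.

THEOREM 5.1. *Let $X$ be a mean-zero, square-integrable random element of a separable Hilbert space, with covariance operator $\Psi$. Suppose its nondegenerate finite-dimensional projections have log-concave densities. Then every operator $\Sigma$ with $0\le\Sigma\le\Psi/5$ is the covariance operator of a self-consistent $Y$.*

PROOF. We may discard the kernel of $\Psi$. Let $P_n$ project on the first $n$ eigenvectors. By Theorem 2.1 there is a $Y_n$, self-consistent for $P_nX$, with covariance $P_n\Sigma P_n$. Since $\mathscr E\|(I-P_m)Y_n\|^2\le\sum_{i>m}\lambda_i$ for all $m\ge0$, the pairs $(P_nX,Y_n)$ are tight. The variables $\|Y_n\|^2\le\mathscr E[\|P_nX\|^2|Y_n]$ are uniformly integrable. Pass to a subsequential limit as in Lemma 2.1. □

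Log-concave densities have exponential tails, but light tails are not needed. The next theorem covers Borell's (1975) convex measures of tail index $\alpha>2$. These include multivariate Pareto distributions and multivariate $t$ distributions truncated to convex sets, with shape parameter or degrees of freedom $\alpha$.

THEOREM 5.2. *For each $\alpha>2$ there is a $c(\alpha)>0$, independent of $p$, with the following property. If $X$ has density $\phi^{-(p+\alpha)}$ for a convex $\phi:\mathbb R^p\to(0,\infty]$, then $[0,c(\alpha)\Psi]\subset\mathscr C(X)$.*

The proof, given in the Appendix, represents $X$ as a central projection of a log-concave vector. After a reweighting, central projections preserve self-consistency.

## 6. LIMITS OF SELF-CONSISTENT DIMENSION REDUCTION

An assumption on tails cannot replace the assumption on shape, even if we are free to choose the subspace.

EXAMPLE 6.1. *A normal vector and its squares.* Let $q\ge2$, $G\sim N_q(0,I)$ and $\delta^2=1/(2q)$. Put $X=(G,\delta(GG'-I))$, where the second component lies in the Euclidean space of symmetric matrices. Then $\Psi=\operatorname{diag}(I,I/q)$, and the first $q$ principal components explain variance $q$. Every standardized linear function of $X$ is a quadratic polynomial in normal variables, so it satisfies a universal exponential tail bound.

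Let $Y=(y,\delta N)$ be self-consistent. Then $I+N=\mathscr E[GG'|Y]\ge yy'$, so $\|y\|^2\le1+\|N\|$. If $Y$ lies in $\mathscr A_q$, then $N=0$ and the explained variance is at most 1. If $Y$ lies in any subspace of dimension $q$, then (2.1) gives $\mathscr E\|N\|^2\le2q$, and so
$$
\mathscr E\|Y\|^2\le2+\sqrt{2q}.
$$

For log-concave densities one might hope to recover nearly all of $\lambda_1+\cdots+\lambda_q$ by using a fixed multiple of $q$ dimensions. This is false.

THEOREM 6.1. *There is a universal $\varepsilon_0>0$ such that, for every $q\ge4$, some $X$ with a log-concave density has the following property. Every self-consistent $Y$ whose support spans at most $q^2/4$ dimensions satisfies*
$$
\mathscr E\|Y\|^2\le(1-\varepsilon_0)(\lambda_1+\cdots+\lambda_q).
$$

The example, a normal vector together with its Wishart-distributed covariance matrix, is analyzed in the Appendix.

## 7. DISCUSSION

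For log-concave distributions, the covariance matrix determines within a factor 5 how much variance a self-consistent summary in any given subspace can explain. Ellipticity is exactly the condition under which nothing is lost in any subspace. The guarantee concerns explained variance. There is no analogous bound on the ratio of mean squared errors in the leading principal subspace, as one sees by stretching Example 2.1 along $\mathscr A$.

Theorem 2.1 also has geometric content. Let $X$ be uniform on a convex body $K$, with $\Psi=I$. Conditional means of $X$ lie in $K$. Hence *every* $q$-dimensional central section of $K$ carries a centered distribution with covariance $I_q/5$, and contains a point of norm at least $\sqrt{q/5}$. Coordinate sections of a cube show that the order $\sqrt q$ is exact.

This consequence explains why the proof needs a deep input. Suppose $K$ is symmetric, and let $C$ denote universal constants. By Pisier (1989, Chapter 7), there is an ellipsoid $M$ with $\operatorname{vol}M\le C^p\operatorname{vol}K$ such that, for each $k\le p$, we have $K\cap F\subset C(p/k)M$ for some subspace $F$ of codimension less than $k$. Let $a_1\le\cdots\le a_p$ be the semiaxes of $M$. Take $k=\lceil j/2\rceil$ and intersect $F$ with the span of the first $j$ axes. The intersection has dimension at least $j/2$, so
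$$
\sqrt{j/10}\le2C(p/j)a_j.
$$
Multiplying over $j$ bounds $(\operatorname{vol}K)^{1/p}$ below by a universal positive constant. This is the symmetric case of Bourgain's slicing problem, solved by Klartag and Lehec (2025). Letwin's inequality already implies that result, so we do not obtain an independent proof.

Several questions remain. We do not know the best constant in $[1/5,2/3]$, or whether $Y$ can itself be chosen log-concave with a dimension-free constant. It would be useful to know how many dimensions are needed to explain a fraction $1-\varepsilon$ of $\lambda_1+\cdots+\lambda_q$. Finally, our results concern populations, and estimation of the partitions in Theorem 4.1 remains to be studied.

## APPENDIX: PROOFS OF THE MAIN RESULTS

**Moment bounds.** Letwin (2026, Theorem 1.2) proved that if $Z$ is log-concave with mean $0$ and covariance $I$, then
$$
\operatorname{var}[Z'BZ]\le8\|B\|^2\quad\text{for every symmetric }B. \tag{A.1}
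$$
Put $\Gamma(v)=\mathscr E[(v'Z)ZZ']$. Since $\|\Gamma(v)\|^2=\operatorname{cov}(v'Z,Z'\Gamma(v)Z)$, the Cauchy–Schwarz inequality gives, as Letwin notes,
$$
\|\Gamma(v)\|^2\le8\|v\|^2. \tag{A.2}
$$
By definition $\Gamma(u)v=\Gamma(v)u$. Taking $B=L'L$ in (A.1) and using $\|B\|\le\operatorname{tr}B$ gives, for every matrix $L$,
$$
\mathscr E\|LZ\|^4\le9\,(\mathscr E\|LZ\|^2)^2. \tag{A.3}
$$

LEMMA A.1. *Let $X$ have a compactly supported log-concave density $f$. Divide a time interval $[0,t_1]$ into finitely many intervals and assign a nonzero subspace to each. Let $q(t)$ be the dimension of the subspace in force at time $t$.*

*Jointly with $X$ one can construct a filtration $\mathscr F_t$ and continuous adapted processes $a_t=\mathscr E[X|\mathscr F_t]$ and $A_t>0$, with $a_0=0$ and $A_0=\Psi$, such that the following hold. Here $S_t(U)=(U'A_t^{-1}U)^{-1}$.*

(i) *While the subspace with orthonormal basis $U$ is in force, $da_t=US_t(U)^{1/2}dW_t$ for a standard Brownian motion $W$.*

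(ii) *If that subspace is in force throughout $[0,t]$, then $\mathscr E[S_t(U)]\ge e^{-5t}S_0(U)$.*

(iii) *For every fixed matrix $U_*$ with orthonormal columns,*
$$
\mathscr E[\log\det S_t(U_*)]\ge\log\det S_0(U_*)-5\int_0^tq(s)\,ds.
$$

PROOF. *Construction.* Let $f_t$ be the density proportional to $f(x)\exp(\theta_t'x-x'\Lambda_tx/2)$, with mean $a_t$ and covariance matrix $A_t$. Suppress $t$, let $U$ be the current basis, and put $S=S_t(U)$ and $C=A^{-1}US^{1/2}$. Starting from $\theta=0$ and $\Lambda=0$, solve
$$
d\theta=C\,dW+CC'a\,dt,\qquad d\Lambda=CC'\,dt
$$
on the successive intervals. Since $f$ is a compactly supported density, the coefficients are smooth functions of $(\theta,\Lambda)$. A solution therefore exists up to a possible explosion time, which we exclude below. Each $f_t$ is log-concave because $\Lambda_t\ge0$. Itô's formula gives
$$
df_t(x)=f_t(x)(x-a)'C\,dW,\qquad da=AC\,dW=US^{1/2}dW. \tag{A.4}
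$$

The matrix $V=A^{1/2}C=A^{-1/2}US^{1/2}$ has orthonormal columns $v_1,\ldots,v_q$. Put $P=VV'$. Let $\Gamma$ be the third-moment map of the standardized vector $A^{-1/2}(x-a)$ under $f_t$, and put $\Gamma_i=\Gamma(v_i)$. From (A.4),
$$
dA=A^{1/2}\Big[\sum_i\Gamma_i\,dW_i-P\,dt\Big]A^{1/2}.
$$
Itô's formula for the matrix inverse then gives
$$
d(A^{-1})=A^{-1/2}\Big[-\sum_i\Gamma_i\,dW_i+\Big(P+\sum_i\Gamma_i^2\Big)dt\Big]A^{-1/2}.
$$

*Partial covariances.* Put $S_*=S_t(U_*)$ and $V_*=A^{-1/2}U_*S_*^{1/2}$. Then $P_*=V_*V_*'$ is an orthogonal projection. Multiply the last display by $U_*'$ and $U_*$, and invert once more. The second inversion contributes the Itô term $\sum_i(V_*'\Gamma_iV_*)^2=\sum_iV_*'\Gamma_iP_*\Gamma_iV_*$, and we obtain
$$
dS_*=S_*^{1/2}\Big[\sum_iV_*'\Gamma_iV_*\,dW_i-V_*'\Big(P+\sum_i\Gamma_i(I-P_*)\Gamma_i\Big)V_*\,dt\Big]S_*^{1/2}. \tag{A.5}
$$
Consequently
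$$
d\log\det S_*=\sum_i\operatorname{tr}(P_*\Gamma_i)\,dW_i-\Big[\operatorname{tr}(PP_*)+\sum_i\Big(\|(I-P_*)\Gamma_iP_*\|^2+\tfrac12\|P_*\Gamma_iP_*\|^2\Big)\Big]dt. \tag{A.6}
$$
Every symmetric matrix $B$ satisfies
$$
\|P_*BP_*\|^2+2\|(I-P_*)BP_*\|^2\le\|B\|^2. \tag{A.7}
$$
By (A.2) and (A.7), the bracket in (A.6) lies between $0$ and $q+4q$, and the diffusion coefficients are bounded by $\sqrt{8p}$.

*Absence of explosion.* Take $U_*=I$. Since (A.6) has bounded coefficients, $\log\det A_t$ would remain pathwise bounded up to a finite explosion time. Compact support bounds $a_t$ and $A_t$. Hence $A_t^{-1}$, and with it $CC'\le A_t^{-1}$, would also be pathwise bounded. Then $\theta_t$ and $\Lambda_t$ would have finite limits, a contradiction. Taking expectations in (A.6) now proves (iii).

*Proof of* (ii). Take $U_*=U$ in (A.5). The drift is $-S^{1/2}(I+H)S^{1/2}$, where
$$
H=\sum_iV'\Gamma_i(I-P)\Gamma_iV.
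$$
Although $H$ is a sum of $q$ terms, the symmetry of third moments bounds it independently of $q$. For a unit vector $w$ and $v=Vw$,
$$
w'Hw=\sum_i\|(I-P)\Gamma(v_i)v\|^2=\sum_i\|(I-P)\Gamma(v)v_i\|^2=\|(I-P)\Gamma(v)P\|^2\le4,
$$
by (A.7) and (A.2). The drift of $S$ is thus at least $-5S$. All coefficients are bounded, since $S\le U'AU$. Hence $e^{5t}z'S_tz$ is a submartingale for each fixed $z$, which proves (ii).

*Joint distribution.* Let $\mathscr F_t$ be the Brownian filtration. Given $\mathscr F_{t_1}$, draw $X$ from $f_{t_1}$. By (A.4), $\int hf_t$ is a bounded martingale for each bounded $h$. Thus $X$ has density $f$, and $\mathscr E[X|\mathscr F_t]=a_t$. Statement (i) is contained in (A.4). □

**Reduction to compact support.** Let $X$ have an arbitrary log-concave density $f$. For large $r$ put $I_r=I\{\|X\|\le r\}$ and
$$
b=-\mathscr E[XX'I_r]^{-1}\mathscr E[XI_r],\qquad w_r(x)=\frac{1+b'x}{1+r\|b\|}\,I\{\|x\|\le r\}.
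$$
Since $r\|\mathscr E[XI_r]\|\le\mathscr E[\|X\|^2(1-I_r)]\to0$, we have $r\|b\|\to0$. Thus $w_r\to1$ pointwise, and for large $r$ the function $w_r$ is log-concave, takes values in $[0,1]$ and satisfies $\mathscr E[Xw_r(X)]=0$.

Let $X^{(r)}$ have density proportional to $w_rf$. It is log-concave and compactly supported, it has mean $0$, and its covariance matrix tends to $\Psi$. The distribution of $X$ is a mixture of that of $X^{(r)}$, with weight tending to 1, and a remainder with mean $0$. Any self-consistent vector for $X^{(r)}$, or any martingale ending in $X^{(r)}$, extends to one for $X$ by setting the approximations equal to $0$ on the remainder. Their covariance matrices are multiplied by the mixing weight.

PROOF OF THEOREM 2.1. First let $X$ be compactly supported, and use Lemma A.1 with a single subspace $\mathscr A$. The vector $a_t$ is self-consistent and lies in $\mathscr A$. By (i) and (ii),
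$$
\operatorname{Cov}[a_t]=U\Big(\int_0^t\mathscr E[S_s(U)]\,ds\Big)U'\ge\frac{1-e^{-5t}}5\,\Psi_{\mathscr A}.
$$
For general $X$, apply this to $X^{(r)}$ with $r$ and $t$ large. The positive definite matrix $(U'\Psi^{-1}U)^{-1}$ depends continuously on $\Psi$, so the hypothesis of Lemma 2.2 holds with $c_0=1/5$. □

PROOF OF THEOREM 4.1. Put $s^2=\operatorname{tr}\Psi_{\mathscr A}$. Theorem 2.1 gives a self-consistent $Y_0$ with covariance $\Psi_{\mathscr A}/5$. Since $Y_0=\mathscr E[\Pi X|Y_0]$, (A.3) gives $\mathscr E\|Y_0\|^4\le9s^4$.

Let $\delta^2=\varepsilon/2$ and $\rho^2=18/\varepsilon$. In the ball of radius $\rho s$ in $\mathscr A$, choose a maximal $\delta s$-separated set containing $0$. By comparing volumes, it has $m\le(1+2\rho/\delta)^q=(1+12/\varepsilon)^q$ points. The mean squared distance from $Y_0$ to this set is at most $\delta^2s^2+9s^2/\rho^2=\varepsilon s^2$. Conditioning on the point nearest to $Y_0$ gives a self-consistent vector in $\mathscr A$ with at most $m$ values and explained variance at least $(1/5-\varepsilon)s^2$.

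An *allocation* is a family of functions $g_j\ge0$ with $\sum_jg_j=1$. Let $Q$ be the orthogonal projection on $\mathscr A^\perp$. Among allocations with $m$ classes and $\mathscr E[g_j(X)QX]=0$ for all $j$, maximize
$$
\Phi(g)=\sum_j\frac{\|\mathscr E[g_j(X)X]\|^2}{\mathscr E[g_j(X)]},
$$
where null classes contribute $0$. The feasible set is weak-star compact in $L^\infty$. The functional is continuous, also at null classes, because its $j$th term is at most $\mathscr E[g_j(X)\|X\|^2]$. A maximizer $g$ therefore exists, and $\Phi(g)\ge(1/5-\varepsilon)s^2$. Delete its null classes and merge classes with equal means. This leaves $\Phi$ unchanged and gives $k\le m$ classes with distinct means $y_j\in\mathscr A$.

For any allocation $h$ with $k$ classes,
$$
\Phi(h)\ge L(h):=\sum_j\mathscr E\big[h_j(X)(2y_j'X-\|y_j\|^2)\big],
$$
with equality at $g$. Thus $g$ maximizes the linear functional $L$ under the constraints.

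The constraint map $h\mapsto(\mathscr E[h_j(X)QX])_j$ takes values in $\{(z_j)\in(\mathscr A^\perp)^k:\sum z_j=0\}$. Its image contains a neighborhood of $0$ in this space. Indeed, we may perturb $h_j=1/k$ by small bounded functions summing to zero, and $\eta\mapsto\mathscr E[\eta(X)QX]$ maps the bounded functions onto $\mathscr A^\perp$ because $\Psi>0$.

Hence there are Lagrange multipliers $b_j\in\mathscr A^\perp$ such that $g$ maximizes $L(h)+\sum_jb_j'\mathscr E[h_j(X)X]$ over all allocations with $k$ classes. The affine functions $2y_j'x-\|y_j\|^2+b_j'x$ have distinct gradients, so ties have probability zero. It follows that $g_j$ is almost surely the indicator of $D_j$. □

PROOF OF THEOREM 4.2. For each $j\ge0$ with $2^{j+1}-1\le p$, let $U_j$ have the columns $\beta_i$, $2^j\le i<2^{j+1}$. Let $\gamma_j$ be the geometric mean of the corresponding eigenvalues. Choose $\tau$ with $e^{-5\tau}=1/2$.

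Suppose first that $X$ is compactly supported. Apply Lemma A.1 with $U_j$ in force on $[j\tau,(j+1)\tau]$. The earlier blocks have total dimension $2^j-1$. For $0\le s\le\tau$, part (iii) therefore gives
$$
2^{-j}\mathscr E[\log\det S_{j\tau+s}(U_j)]\ge\log\gamma_j-5\tau-5s.
$$
By the arithmetic–geometric mean inequality and Jensen's inequality, $\mathscr E[\operatorname{tr}S_{j\tau+s}(U_j)]\ge2^{j-1}\gamma_je^{-5s}$. Integrating over $s$ and using (i), we get
$$
\mathscr E\|a_{(j+1)\tau}-a_{j\tau}\|^2\ge2^j\gamma_j/20.
$$

Given $q$, let $J$ be the largest integer with $2^{J+1}-1\le q$, and put $Z_q=a_{(J+1)\tau}$. Then $Z_q\in\mathscr A_q$ and $\mathscr E[X|Z_1,\ldots,Z_q]=Z_q$. The indices $1,\ldots,q$ lie in blocks $0,\ldots,J+1$, the last possibly incomplete, and each eigenvalue in block $j+1$ is at most $\gamma_j$. Since martingale increments are orthogonal,
$$
\sum_{i\le q}\lambda_i\le\gamma_0+\sum_{j\le J}2^{j+1}\gamma_j\le3\sum_{j\le J}2^j\gamma_j\le60\,\mathscr E\|Z_q\|^2.
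$$
For general $X$, run the construction for $X^{(r)}$ with the same matrices $U_j$. The initial determinants converge as $r\to\infty$, so any constant below $1/60$ is obtained.

Finally, let $L_q$ be the cell containing $Z_q$ in a fine finite partition of $\mathscr A_q$. Then
$$
\mathscr E[X|L_1,\ldots,L_q]=\mathscr E[Z_q|L_1,\ldots,L_q]
$$
lies in $\mathscr A_q$ and is as close to $Z_q$ in mean square as we wish. Apply (2.2) to the joint label $(L_1,\ldots,L_p)$, and let $\mathscr D_q$ be the partition determined by the first $q$ entries. □

PROOF OF THEOREM 5.2. The function
$$
g(u,v)=v^{\alpha-2}\exp\{-v\phi(u/v)\},\qquad u\in\mathbb R^p,\ v>0,
$$
is log-concave, because $v\phi(u/v)$ is jointly convex. Substituting $u=vx$ shows that its integral is a multiple of $\int\phi^{-(p+\alpha-1)}$.

This integral is finite because $\phi(x)\ge a(1+\|x\|)$ for some $a>0$. To see the bound, note that the sublevel sets of $\phi$ are convex and have finite volume, which forces linear growth. Also, if $\phi(x)=t<1$ and $\phi$ is bounded on a ball $B$, then $(1-t)x+tB$ has probability at least a constant times $t^{-\alpha}$. Hence $\inf\phi>0$.

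Let $(\xi,\eta)$ have density proportional to $g$, and multiply it by a constant so that $\mathscr E[\eta]=1$. Define a new probability measure by $d\mathscr P^*=\eta\,d\mathscr P$. The same substitution shows that $X=\xi/\eta$ has density $\phi^{-(p+\alpha)}$ under $\mathscr P^*$. In particular $\mathscr E[\xi]=\mathscr E^*[X]=0$.

Fix a subspace $\mathscr A$, put $\mathscr B=\mathscr A\times\mathbb R$, and let $\Omega$ be the covariance matrix of $(\xi,\eta)$. Theorem 2.1, applied after centering, gives a self-consistent $(u,v)$ for $(\xi,\eta)$ with covariance $\Omega_{\mathscr B}/5$. Here $u\in\mathscr A$ and $v>0$. Put $Y=u/v$. For bounded $h$,
$$
\mathscr E^*[(X-Y)h(Y)]=\mathscr E[(\xi-\eta u/v)h(Y)]=0,
$$
so $Y$ is self-consistent for $X$ under $\mathscr P^*$.

Fix $w\in\mathbb R^p$. The projection $\Omega_{\mathscr B}\Omega^{-1}$ fixes $\mathscr B$. Its transpose therefore maps $(w,0)$ to a vector $(z,0)$ with $z-w\perp\mathscr A$. Put $\sigma^2=\operatorname{var}[z'\xi]$. Then $\mathscr E[(w'u)^2]=\sigma^2/5$. Since $w'u=\mathscr E[z'\xi|u,v]$, (A.3) gives $\mathscr E[(w'u)^4]\le9\sigma^4$. By Hölder's inequality, $(\mathscr E|w'u|)^2\ge\sigma^2/(5^3\cdot9)$. Therefore
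$$
\mathscr E^*[(w'Y)^2]\ge(\mathscr E^*|w'Y|)^2=(\mathscr E|w'u|)^2\ge\frac{(\mathscr E|z'\xi|)^2}{1125}=\frac{(\mathscr E^*|z'X|)^2}{1125}.
$$

The distribution of $X$ is $(-1/\alpha)$-concave (Borell, 1975). Borell's (1974) tail inequality for such distributions gives
$$
\mathscr P^*\big(|z'X|>t\,\mathscr E^*|z'X|\big)\le C_\alpha t^{-\alpha},\qquad t\ge1,
$$
with $C_\alpha$ depending only on $\alpha$. As $\alpha>2$, integration yields $(\mathscr E^*|z'X|)^2\ge c_1(\alpha)z'\Psi z$ for some $c_1(\alpha)>0$. Finally $z'\Psi z\ge z'\Psi_{\mathscr A}z=w'\Psi_{\mathscr A}w$. Lemma 2.2 applies with $c_0=c_1(\alpha)/1125$. □

PROOF OF THEOREM 6.1. Let $n=q+2$ and $M=n^{-1}\sum_{i\le n}G_iG_i'$, with independent $G_i\sim N_q(0,I)$. Given $M$, let $\xi\sim N_q(0,M)$. The determinant factors in the Wishart and normal densities cancel, so the joint density is proportional to
$$
\exp\{-\tfrac n2\operatorname{tr}M-\tfrac12\xi'M^{-1}\xi\},\qquad M>0.
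$$
It is log-concave because $\xi'M^{-1}\xi=\sup_z(2z'\xi-z'Mz)$ is convex. Put $X=(\xi,\delta(M-I))$, where $0<\delta<1$ is chosen below. Then $\Psi=\operatorname{diag}(I,2\delta^2I/n)$, so $\lambda_1+\cdots+\lambda_q=q$.

Let $Y=(y,\delta N)$ be self-consistent, with support spanning at most $q^2/4$ dimensions. Then $N$ lies in a space $\mathscr L$ of symmetric matrices with $\dim\mathscr L\le q^2/4$. Let $R$ be the orthogonal projection of $M-I$ on $\mathscr L^\perp$. We have $\mathscr E[R|Y]=0$, and hence $\mathscr E[y'Ry]=0$. On the other hand,
$$
\mathscr E[\xi'R\xi]=\mathscr E[\operatorname{tr}(RM)]=\mathscr E\|R\|^2=\frac2n\Big(\frac{q(q+1)}2-\dim\mathscr L\Big)\ge\frac q2.
$$
Subtracting and applying Hölder's inequality, with $\|\cdot\|_{\rm op}$ the operator norm, gives
$$
\frac q2\le\mathscr E[(\xi+y)'R(\xi-y)]\le(\mathscr E\|R\|_{\rm op}^4)^{1/4}(\mathscr E\|\xi+y\|^4)^{1/4}(\mathscr E\|\xi-y\|^2)^{1/2}. \tag{A.8}
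$$
By Jensen's inequality and (A.3), the middle factor is at most $2\sqrt{3q}$.

To bound the first factor, fix a unit vector $v$. Then $v'Rv=\operatorname{tr}(B(M-I))$, where $B$ is the projection of $vv'$ on $\mathscr L^\perp$ and $\|B\|\le1$. Diagonalize $B$ and use $-\frac12\log(1-2x)-x\le2x^2$ for $|x|\le1/4$. This gives $\mathscr E[\exp(\pm n\,v'Rv/4)]\le e^{n/8}$. The unit sphere has a $1/4$-net of at most $9^q$ points, and $\|R\|_{\rm op}$ is at most twice the maximum of $|v'Rv|$ over the net. Therefore
$$
\mathscr P(\|R\|_{\rm op}>2s)\le2\cdot9^qe^{n/8-ns/4}\le2e^{-n(s/4-3)},
$$
and $\mathscr E\|R\|_{\rm op}^4$ is bounded by a universal constant.

It follows from (A.8) that $\mathscr E\|\xi-y\|^2\ge2\varepsilon_0q$ for a universal $\varepsilon_0\in(0,1/2)$ that does not depend on $\delta$. Hence $\mathscr E\|y\|^2\le(1-2\varepsilon_0)q$. Also $\mathscr E\|N\|^2\le\mathscr E\|M-I\|^2\le q$. The choice $\delta^2=\varepsilon_0$ completes the proof. □
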